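# A Strongly Polynomial Approximation Algorithm for Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns finite two-person zero-sum discounted stochastic games with simultaneous moves and nonnegative rewards. A deterministic algorithm is given that finds the value in every state, and stationary minimax strategies for both players, to relative error ε. Its number of operations is polynomial in the number of states, the number of alternatives, and log(1/ε). The bound does not depend on the discount factor, the rewards, or the transition probabilities. The answers are products of rational powers of the data, and some symbolic form is shown to be necessary for the values. The normalized values are also obtained as ordinary binary fractions, to absolute error ε. The algorithm uses two recent subroutines of Asadi, Chatterjee, Ibsen-Jensen, and Totzke.

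## 1. Introduction

A stochastic game is played in stages on a finite set of states. At each stage two players choose alternatives simultaneously, and their choices determine a payment and the distribution of the next state. Shapley (Ref. 1) proved that, when payments are discounted by a factor β < 1, the game has a value and both players have stationary optimal strategies.

Rao, Chandrasekaran, and Nair (Ref. 2) proposed two algorithms for computing these objects. Their Algorithm I, modeled on Hoffman and Karp (Ref. 3), converges, but it can need on the order of 1/(1−β) iterations. Their Algorithm II is the iteration of Pollatschek and Avi-Itzhak (Ref. 4), and van der Wal (Ref. 5) showed that it can cycle. For turn-based games, Hansen, Miltersen, and Zwick (Ref. 6) bounded the number of iterations of Algorithm I independently of the rewards and probabilities, though not of β.

The dependence on β has recently been much reduced. The extremal-prices method of OpenAI (Ref. 7) approximates the value in time polynomial in log(1/(1−β)). Asadi, Chatterjee, Ibsen-Jensen, and Totzke (Ref. 8) obtained a polynomial in log log(1/(1−β)), the length of the data, and log(1/ε), when 1−β is a power of two. Their theorem gives normalized values to absolute error and does not give strategies. Lu, Xiao, and Fang (Ref. 9) removed all dependence on β and the data for deterministic turn-based games. With simultaneous moves the value can be irrational, and comparing it exactly with a threshold is PosSLP-complete (Ref. 10), so approximation is the natural goal.

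The present paper removes all dependence on β and the data from the operation count for general games. It also replaces absolute by relative error and produces strategies. To my knowledge, no such bound was known for simultaneous moves. The game is replaced by one with a short description, that game is solved, and its solution is carried back. The two games may have very different values and strategies, so the last step is the central one.

Several ingredients are borrowed. The shortening is the method of Frank and Tardos (Ref. 11), in the sign-test form of Ref. 9, applied here to the logarithms of the data. Reusing a linear programming basis found on shortened data is also an idea of Ref. 9. The first subroutine below adapts Ref. 8. Stability under relative perturbations appears in Solan (Ref. 12). Near-optimal strategies that are monomials in 1−β were shown to exist in Refs. 13–14.

## 2. Discounted Games and Rate Games

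There are N states. In state i, Player I (the maximizer) chooses a row k and Player II a column l, each from at most m alternatives. Player I receives $q_i^{kl}\ge0$, and the next state is j with probability $p_{ij}^{kl}$. The discount factor satisfies $0\le\beta<1$, and the largest reward $q_{\max}$ is assumed positive.

Logarithms are to base 2. For nonnegative numbers, and componentwise for vectors, write $a\approx_\delta a'$ if $2^{-\delta}a'\le a\le2^\delta a'$. The following inequalities are used without comment:

$$1-t\le2^{-t}\le1-t/2,\qquad 1+t/2\le2^t\le1+t\qquad(0\le t\le1).$$

It is convenient to drop all normalizations. A *rate game* assigns to each triple (i,k,l) the *entries* $q_i^{kl}\ge0$, $s_i^{kl}>0$, and $w_{ij}^{kl}\ge0$ for $j\ne i$. A stationary strategy x is a nonzero vector $x_i$ of nonnegative *weights* for each state, and similarly for y. Put $\bar q_i=\sum_{k,l}x_i^ky_i^lq_i^{kl}$, and define $\bar s_i$ and $\bar w_{ij}$ likewise. The payoff v(x,y) is the solution of

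$$\bar s_iv_i+\sum_{j\ne i}\bar w_{ij}(v_i-v_j)=\bar q_i,\qquad i=1,\dots,N.\tag{1}$$

Rescaling $x_i$ or $y_i$ does not change the payoff, so weights stand for the probabilities proportional to them. The discounted game is the case $s=1-\beta$, $w=\beta p$.

Dividing all entries by a large constant turns a rate game into a terminating game of Ref. 1, with stop probability s and probability $1-s-\sum_jw_{ij}$ of staying in state i. It therefore has a value $v^*$. This is the unique solution of $\operatorname{val}U_i(v^*)=0$, $i=1,\dots,N$, where val is the value of a matrix game and

$$U_i(v)^{kl}=q_i^{kl}-s_i^{kl}v_i+\sum_{j\ne i}w_{ij}^{kl}(v_j-v_i).\tag{2}$$

Let $\underline v(x)$ be the componentwise minimum of v(x,y) over pure stationary y, and let $\overline v(y)$ be the maximum over pure stationary x. These are the amounts that x and y guarantee against all strategies, stationary or not. We have $\underline v(x)\le v^*\le\overline v(y)$, and optimal strategies give equality in all states at once.

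**Lemma 2.1.** The following hold in every rate game.

(a) $v_i(x,y)=P_i/Q$ with Q > 0, where $P_i$ and Q are sums of at most $S=(Nm^2)^N$ monomials with coefficient one. Each monomial is a product, over the states j, of one factor $x_j^ky_j^la$, where a is an entry of (j,k,l).

(b) If all entries, or all weights of one player, are changed within $\approx_{\delta/(2N)}$, then payoffs, guarantees, and values change within $\approx_\delta$.

(c) Suppose that $\rho\ge2Nm$ and all nonzero entries lie in $[1/\rho,\rho]$. Then all payoffs lie in $[0,\rho^2]$, and each $v_i^*$ is either zero or at least $\rho^{-3N}$.

(d) The set $\{i:v_i^*=0\}$ is the largest set Z in which every state i has a column l with $q_i^{kl}=w_{ij}^{kl}=0$ for all k and all $j\notin Z$.

*Proof.* (a) Apply Cramer's rule and the all-minors matrix-tree theorem (Ref. 15) to (1). The determinant Q is a sum over the at most $N^N$ rooted spanning forests on the states. A root r contributes the factor $\bar s_r$, and a state j with parent j′ contributes $\bar w_{jj'}$. The numerator $P_i$ is the same sum with $\bar q_r$ in place of $\bar s_r$ at the root of the tree containing i. Expanding the bars gives (a), and (b) follows.

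(c) Since $q\le\rho^2s$, we have $P_i\le\rho^2Q$. Suppose $v_i^*>0$ and y is pure. Then $P_i>0$ for an optimal x, and hence also when all weights of Player I equal one. For those weights $P_i\ge\rho^{-N}$ and $Q\le(Nm\rho)^N\le\rho^{2N}$.

(d) On any set with the stated property, Player II can hold the payoff to zero. Conversely, if $v_i^*=0$, then $U_i(v^*)$ is a nonnegative matrix of value zero and so has a zero column. Thus the zero set has the property. ∎

## 3. Algorithms

An *operation* is an addition, subtraction, multiplication, division, or comparison of real numbers, or a bit operation. Roots, logarithms, and rounding of real numbers are not available.

Let $a_1,\dots,a_n$ be the nonzero entries of the game. A *power product* is either zero or a number $2^{r_0}a_1^{r_1}\cdots a_n^{r_n}$, specified by its rational exponents.

**Theorem 3.1.** There is a deterministic algorithm that, given a discounted game as in Section 2 with real data and $\varepsilon=2^{-b}$ for an integer $b\ge1$, uses a number of operations bounded by a polynomial in N, m, and b alone, and returns the following.

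(i) Power products $V_i$ with $|V_i-v_i^*|\le\varepsilon v_i^*$ for every i.

(ii) Stationary strategies x and y, whose weights are power products, with
$$\underline v(x)\ge(1-\varepsilon)v^*,\qquad\overline v(y)\le(1+\varepsilon)v^*.$$

(iii) Binary fractions $d_i$ with $|d_i-(1-\beta)v_i^*/q_{\max}|\le\varepsilon$ for every i.

The exponents have length polynomial in N, m, and b. If the data are rational, every number computed has length polynomial in b and the length of the input.

Algorithms A and B below find values and strategies for games with short descriptions. Algorithm C reduces the general case to them.

### 3.1. Algorithm A: Values for Sparse Data

A *sparse number* is a list of terms $\pm2^e$, with the integers e written in binary, and stands for their sum. Two such numbers can be added, multiplied, and compared in polynomial time. To find a sign, combine terms with equal exponents until all exponents differ; the largest term then decides. An integer is *(J,K)-sparse* if it is a sum of at most K such terms with $0\le e\le J$.

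Two results of Ref. 8 are needed. The first extends the search of Ref. 7.

**Search** (Ref. 8, Theorem 2.5). Let $L:\mathbb Z^N\to\{-1,1\}^N$. Call $(\tau,f)\in\{-1,1\}\times\mathbb Z^N$ *consistent* if, for all z and i,
$$\tau(f_i-z_i)=\max_j\tau(f_j-z_j)\ge0\quad\text{implies}\quad L_i(z)=\tau.$$
Given N, J, K and query access to L, a deterministic algorithm returns an integer vector z with $\tau(f-z)\le0$ for every consistent $(\tau,f)$ whose coordinates $f_i$ are (J,K)-sparse. Its queries and output are sparse numbers. Their lengths, the number of queries, and the running time are polynomial in N, K, and log(J+2).

**Matrix test** (Ref. 8, Lemma 5.1). Given an integer matrix W with sparse entries and $\sigma=2^{-\kappa}$, one can compute, in time polynomial in κ and the length of W, a sign that is +1 if $\operatorname{val}(W-\sigma|W|)\ge1$ and −1 if $\operatorname{val}(W+\sigma|W|)\le-1$. Absolute values are taken entrywise.

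The input of Algorithm A is a rate game with sparse entries and a power of two $\delta\le1$. A *range* for such a game is a power of two $\rho\ge2Nm$ such that every entry is at most ρ and every listed power of two is at least 1/ρ. A range whose exponent has polynomial length can be read from the input.

*Step (1).* Find the set Z of Lemma 2.1(d) by repeatedly discarding states that violate its condition. Set $V_i=0$ on Z. Delete Z, adding each $w_{ij}^{kl}$ with $j\in Z$ to $s_i^{kl}$. Stop if no state remains. Otherwise let N and ρ be the number of states and a range of the remaining game.

*Step (2).* Let $\sigma=2^{-\kappa}$ be the largest power of two not exceeding $\delta/(18(N+1))$, and put $g=\sigma\rho^{-3N-4}$. Run the search with $J=\log(2\rho^2/g)$ and $K=N(\kappa+2)$. Answer coordinate i of a query z by the matrix test on the integer matrix $(\rho/g)U_i(gz)$. A repeated query receives its earlier answer.

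*Step (3).* If the search returns z, set $V=gz$ on the remaining states.

**Proposition 3.1.** Algorithm A returns $V\approx_\delta v^*$ in time polynomial in the input length and log(1/δ).

*Proof.* The argument is a relative-error version of Ref. 8, Lemma 4.1. Step (1) leaves the remaining matrices $U_i(v^*)$ unchanged, and hence also the remaining values. These are at least $\rho^{-3N}$. List the distinct ones as $t_1<t_2<\cdots$, and put $t_0=0$ and $\gamma_r=t_r-t_{r-1}$.

Fix $\tau=\pm1$ and let
$$\alpha_r=1-8\tau\sigma(N+1-r),\qquad0\le r\le N.$$
These numbers lie in [1/2, 3/2], and $\tau\alpha_r$ increases in steps of 8σ. Let $\gamma'_r$ be $(\alpha_{r-1}+\alpha_r)\gamma_r/2$ rounded down to κ+2 leading binary digits. For every $c\in[1-\sigma,1+\sigma]$, the ratio $c\gamma'_r/\gamma_r$ is within 3σ of $(\alpha_{r-1}+\alpha_r)/2$. Hence

$$\tau(c\gamma'_r-\alpha_{r-1}\gamma_r)\ge\sigma\gamma_r,\qquad\tau(\alpha_r\gamma_r-c\gamma'_r)\ge\sigma\gamma_r.\tag{3}$$

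For a state i with $v_i^*=t_r$, put $f_i=\gamma'_1+\dots+\gamma'_r$. Sum the first inequality of (3) over gaps above $t_r$, or the second over gaps below it. This gives, for every j,
$$\tau\big[c(f_j-f_i)-\alpha_r(v_j^*-v_i^*)\big]\ge0,\qquad\tau(\alpha_rv_i^*-cf_i)\ge\sigma v_i^*.$$
Also $\tau(c-\alpha_r)\ge0$. By (2), every element of $\tau[cU_i(f)-\alpha_rU_i(v^*)]$ is therefore at least $\sigma\rho^{-3N-1}$.

Now round each $\gamma'_r$ down to a multiple of g, and call the resulting vector of sums $f^\tau$. An element of $cU_i$ changes by at most $2N^2\rho g\le\sigma\rho^{-3N-1}/2$. Thus, elementwise,

$$\tau cU_i(f^\tau)\ge\tau\alpha_rU_i(v^*)+g.\tag{4}$$

The coordinates of $f^\tau/g$ are (J,K)-sparse, and

$$|f_i^\tau-v_i^*|\le8\sigma(N+1)v_i^*+Ng\le\delta v_i^*/2.\tag{5}$$

Suppose that $\tau(f_j^\tau-gz_j)$ has a nonnegative maximum at j = i. Then (2) gives $\tau U_i(gz)\ge\tau U_i(f^\tau)$, so (4) also holds with $U=U_i(gz)$ on the left. Every element of $U-\tau\sigma|U|$ is the corresponding element of U times some $c\in[1-\sigma,1+\sigma]$. Since $\operatorname{val}U_i(v^*)=0$, it follows that
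$$\tau\operatorname{val}(U-\tau\sigma|U|)\ge g.$$
After multiplication by ρ/g, the matrix test must answer τ.

Both pairs $(\tau,f^\tau/g)$ are therefore consistent. The output lies between $f^{+1}$ and $f^{-1}$, and (5) gives the accuracy. The time bound follows from the two quoted results. ∎

### 3.2. Algorithm B: Strategies for Sparse Data

The input is as for Algorithm A. The rows in each state are merged, two at a time, until one remains.

Regard a row as the vector of all its entries. For two rows E and F of one state, put $R(t)=E+tF$ and $R(\infty)=F$. Let Γ[t,t′] be the game with R(t) and R(t′) in place of E and F. Let Γ[t] be the game with R(t) alone in their place. Let η be the largest power of two not exceeding δ/(10Nm).

*Step (1).* Choose a state with at least two rows. Let E be its first row and F another row. With ρ a range of the current game, put $M=\rho^{3N+5}/\eta$. The *grid* consists of 0, ∞, and all numbers $(1+j\eta)2^e$ in [1/M, M], with integers e and $0\le j<1/\eta$. It is indexed in increasing order but not listed. Let ν be the logarithm of its size, rounded up, and let δ′ be the largest power of two not exceeding η/ν. Start with $[t,t']=[0,\infty]$.

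*Step (2).* While t and t′ are not adjacent in the grid, split the interval at its middle grid point. Apply Algorithm A with accuracy δ′ to Γ[t,t′], obtaining V, and to the games of both halves. Keep a half whose estimate V′ satisfies
$$(1-2\delta')V\le V'\le(1+2\delta')V.$$

*Step (3).* Replace E and F by a single first row, namely F if $t'=\infty$ and R(t) otherwise. Return to Step (1).

At the end each state has one row, a nonnegative combination of its original rows. The coefficients form x. To obtain y, start again from the original game and merge columns.

**Proposition 3.2.** Algorithm B returns sparse weights with $\underline v(x)\approx_\delta v^*$ and $\overline v(y)\approx_\delta v^*$, in time polynomial in the input length and log(1/δ).

*Proof.* Consider one merge, and let v be the value before it. The stationary strategies of Γ[t,t′] correspond to those strategies of the current game whose weights on F and E both vanish or have ratio in [t,t′]. Some such strategy is optimal in all states at once. Hence one of the two halves has the same value vector as Γ[t,t′], and so does Γ[t\*] for some $t^*\in[t,t']$.

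That half passes the test in Step (2), since its estimate satisfies $V'\approx_{2\delta'}V$. Conversely, any half that passes has $V'\approx_{4\delta'}V$, so its value is within $\approx_{6\delta'}$ of the value of Γ[t,t′]. After at most ν splittings, the interval therefore contains a point t\* such that Γ[t\*] has value $v'\approx_{6\eta}v$.

Suppose first that $0<t<t'<\infty$. Then $R(t)\le R(t^*)\le(1+\eta)R(t)$. By Lemma 2.1(a), passing from t to t\* multiplies $P_i$ and Q by factors in [1, 1+η]. The value of Γ[t] is thus $\approx_{2\eta}v'$.

Suppose next that t = 0, so that $t^*\le1/M$. The entries of Γ[t\*] exceed those of Γ[0] by at most ρ/M. Fix any strategies, normalized to probabilities. The difference of their payoffs in the two games satisfies the system (1) of Γ[t\*], with a right side bounded in absolute value by
$$(\rho/M)(1+N\rho^2)\le\rho^4/M.$$
Since $\bar s_i\ge1/\rho$, the equation of a coordinate of largest absolute value bounds this difference by $\rho^5/M=\eta\rho^{-3N}$. The values differ by no more. There are two possibilities for a state i.

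- If $v_i>0$, then $v_i'\ge\rho^{-3N}/2$, so the value of Γ[0] at i is $\approx_{4\eta}v'_i$.
- If $v_i=0$, the value of Γ[0] at i is below $\rho^{-3N}$, and so is zero by Lemma 2.1(c).

The case $t'=\infty$ is the same, because R(t\*) is a positive multiple of $F+E/t^*$ and scaling a row does not change the value.

Each merge thus changes the value within $\approx_{10\eta}$. There are at most Nm merges, and the last game has value $\underline v(x)$. The argument applies equally to columns.

After a merge, ρM/η is a range, so the length of log ρ stays polynomial. Hence ν is polynomial. The row F is always an original row, and a finite grid point has at most κ′+1 terms, where $\eta=2^{-\kappa'}$. The lists describing the entries therefore also keep polynomial length. ∎

### 3.3. Shortening and Lifting

For real vectors, write $u\sim_Bu'$ if $\langle c,u\rangle$ and $\langle c,u'\rangle$ have the same sign (positive, zero, or negative) for every integer vector c with $\|c\|_1\le B$. Here B is a positive integer. A *sign test* on u asks for the sign of $\langle c,u\rangle$ for an integer vector c.

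The first lemma is from Refs. 11 and 9. Its proof is included because the form of the decomposition is needed.

**Lemma 3.1.** Let $0\ne u\in\mathbb R^d$ and $D=2^{d^2}(4B)^d$. One can find integer vectors $z_1,\dots,z_p$, with $p\le d$ and $\|z_t\|_\infty\le D$, such that $u=\sum_t\lambda_tz_t$ for some λ satisfying

$$\lambda_t>0,\qquad2B\,\Big\|\sum_{t'>t}\lambda_{t'}z_{t'}\Big\|_\infty\le\lambda_t,\qquad t=1,\dots,p.\tag{6}$$

The vector u is accessed only through sign tests. Their number, the lengths of their coefficients, and the number of bit operations are polynomial in d and log 2B. Every λ satisfying (6) gives a vector $\sum_t\lambda_tz_t\sim_Bu$. In particular, this holds for $\lambda_t=(4BD)^{p-t}$.

*Proof.* Start with the remainder r = u. If $r\ne0$, use sign tests to find a coordinate of largest absolute value. By bisection, find a rational vector within 1/(4BD) of $r/\|r\|_\infty$. Simultaneous approximation (Ref. 16) of this vector, with tolerance 1/(4B), gives in polynomial time an integer $1\le h\le D$ and an integer vector z such that
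$$\big\|hr/\|r\|_\infty-z\big\|_\infty\le1/(2B).$$
Put $\lambda=\|r\|_\infty/h$ and replace r by $r-\lambda z$, whose norm is at most λ/(2B). Zero coordinates stay zero, and the largest coordinate becomes zero. So there are at most d rounds, and (6) holds. Each remainder is a rational linear function of u, whose coefficients grow by O(log D) digits per round.

Now let λ satisfy (6), and let $\|c\|_1\le B$. If t is the first index with $\langle c,z_t\rangle\ne0$, its term has absolute value at least $\lambda_t$, while the later terms total at most $\lambda_t/2$. If there is no such index, the sum is zero. In either case the sign is independent of λ. ∎

The next lemma says that coordinates added to a shortened vector can be matched by coordinates added to the original.

**Lemma 3.2.** Given d and B, put $B'=d\,(d+2)!\,(2BD)^{d+2}$, with D as above. Let $\hat u$ and ξ be rational vectors of total dimension at most d, with first coordinate $\hat u_0=1$. One can compute in polynomial time a rational matrix X such that
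$$u\sim_{B'}\hat u\quad\text{implies}\quad(u,Xu)\sim_B(\hat u,\xi).$$
The elements of X have length polynomial in d and log 2B.

*Proof.* Apply Lemma 3.1 to $(\hat u,\xi)$, and split each $z_t$ accordingly as $(z'_t,z''_t)$. Consider the following linear system in the unknowns (λ,θ):
$$\sum_t\lambda_tz'_t=u,\qquad0\le\theta\le u_0,$$
$$\theta\le\lambda_t,\qquad2B\,\Big\|\sum_{t'>t}\lambda_{t'}z_{t'}\Big\|_\infty\le\lambda_t\qquad(t=1,\dots,p).$$
Write it as $A(\lambda,\theta)\le Cu$, where A and C are integer matrices with elements at most 2BD in absolute value.

For $u=\hat u$ the system has a solution with θ > 0. Its solution set lies in the nonnegative orthant, and θ is bounded. Linear programming (Ref. 17) therefore finds a vertex maximizing θ, together with a set I of p+1 linearly independent rows tight there. For arbitrary u, define
$$(\lambda(u),\theta(u))=A_I^{-1}C_Iu.$$

After multiplication by $|\det A_I|$, the number θ(u) and the slack of each inequality become integer linear forms in u. Up to sign, their nonzero coefficients are minors of $(A\;\,C)$ of order at most d+2. Their 1-norms are thus at most B′.

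If $u\sim_{B'}\hat u$, these forms have the same signs at u as at $\hat u$. Hence $(\lambda(u),\theta(u))$ solves the system and $\theta(u)>0$. In particular, λ(u) satisfies (6). Define $Xu=\sum_t\lambda_t(u)z''_t$. Then $(u,Xu)=\sum_t\lambda_t(u)z_t$, and Lemma 3.1 gives the equivalence. The bound on the minors also bounds the length of X. ∎

**Lemma 3.3.** Let F and G be sums of at most S monomials, each with coefficient one and degree at most h. Let $0<\delta\le1/4$, let $T\ge S/\delta$ be an integer, and let $B\ge2hT+T^2$. If a and $\hat a$ are positive vectors with $(1,\log a)\sim_B(1,\log\hat a)$, then
$$F(\hat a)\ge G(\hat a)\quad\text{implies}\quad F(a)\ge2^{-4\delta}G(a).$$

*Proof.* We may assume that G has a term. Among the monomials of F and G, let μ be one that is largest at $\hat a$. For any monomial μ′ of F or G, let e and $\hat e$ be the values of log(μ′/μ) at a and $\hat a$.

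The numbers $Te+j$ and $T\hat e+j$ have the same sign for $j=0,\dots,T^2$. Hence $e,\hat e\le0$, and either $|e-\hat e|\le1/T$ or both are at most −T. In both cases $|2^e-2^{\hat e}|\le1/T$. Thus F/μ and G/μ each change by at most δ between $\hat a$ and a.

Let φ be the value of F/μ at $\hat a$. The hypothesis and the choice of μ give $\varphi\ge1$ and $\varphi\ge(G/\mu)(\hat a)$. At a we therefore have $F/\mu\ge(1-\delta)\varphi$ and $G/\mu\le(1+\delta)\varphi$. Finally, $(1-\delta)/(1+\delta)\ge1-2\delta\ge2^{-4\delta}$. ∎

### 3.4. Algorithm C: Arbitrary Data

Put
$$\delta=\varepsilon/64,\qquad T=(Nm^2)^N/\delta,\qquad B=2(2N+1)T+T^2.$$
Take B′ from Lemma 3.2 with $d=n+1+2Nm+2N$. Call a quantity *short* if its length is bounded by a fixed polynomial in N, m, and b. The integers B and B′ are short.

The vector $u=(1,\log a_1,\dots,\log a_n)$ is used only through sign tests. By Lemmas 3.1 and 3.2, all tests in Steps (2) and (5) below have $\|c\|_1\le2^H$, where H is a polynomial in N, m, and b fixed in advance.

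*Step (1).* If every $a_j$ lies in $[2^{-2^H},2^{2^H}]$, replace each by a number $2^{r_j}\approx_{\delta/(2N)}a_j$ with $r_j$ a short rational. Otherwise leave the data unchanged. This step serves only to control the lengths of numbers.

*Step (2).* Use Lemma 3.1 to find a short integer vector $\sim_{B'}u$. Divide it by its first coordinate, which is positive, to obtain $\hat u$. Let $\hat\Gamma$ be the rate game with $2^{\hat u_j}$ in place of $a_j$ and the same zero entries.

*Step (3).* Round the entries of $\hat\Gamma$ to sparse numbers within $\approx_{\delta/(2N)}$, and run Algorithms A and B with accuracy δ. Replace each positive output by a power of 2 with a short rational exponent, within $\approx_{\delta/(2N)}$. Call the results $\hat V,\hat x,\hat y$, and put $\hat V^\pm=2^{\pm5\delta}\hat V$.

*Step (4).* Let ξ list the logarithms of the positive components of $(\hat x,\hat y,\hat V^-,\hat V^+)$, and compute X by Lemma 3.2. Define $(x,y,V^-,V^+)$ to have the same zero components, with Xu as the logarithms of the others. These are power products whose exponents are the rows of X. Return x, y, and $V=V^-$.

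*Step (5).* For each i, form the power product $\omega_i=(1-\beta)V_i/q_{\max}$, using the replacements of Step (1) if any were made. By bisection with sign tests, either find that $\omega_i\le\delta$ and return $d_i=0$, or find a multiple r of δ with $r\le\log\omega_i\le r+\delta$ and return a binary fraction $d_i$ within δ of $2^r$.

*Proof of Theorem 3.1.* **Accuracy.** Step (3) makes five errors, each within $\approx_\delta$ by Lemma 2.1(b) and Propositions 3.1–3.2. They come from rounding the entries, from Algorithm A, from Algorithm B, from rounding the weights, and from rounding the estimates. Hence, in $\hat\Gamma$,
$$\underline v(\hat x)\ge\hat V^-,\qquad\overline v(\hat y)\le\hat V^+.$$
By Lemma 2.1(a), this says that for all i and all pure stationary x′ and y′,

$$P_i(\hat x,y')\ge\hat V_i^-\,Q(\hat x,y'),\qquad\hat V_i^+\,Q(x',\hat y)\ge P_i(x',\hat y).\tag{7}$$

The algorithm never lists these inequalities. In each of them, substitute the zero-one weights of the pure strategy and discard the vanishing monomials. Both sides are then sums of at most S monomials of degree at most 2N+1 in the positive entries, weights, and bounds.

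Lemma 3.2 gives $(u,Xu)\sim_B(\hat u,\xi)$, so Lemma 3.3 applies to every inequality in (7). For positive bounds, the relation
$$\delta^{-1}(\log\hat V_i^+-\log\hat V_i^-)-10=0$$
has integer coefficients of 1-norm at most B, so it is preserved exactly. Thus $V^+=2^{10\delta}V^-$. In the game left by Step (1) we obtain

$$2^{-4\delta}V\le\underline v(x)\le v^*\le\overline v(y)\le2^{14\delta}V.\tag{8}$$

Step (1) changes guarantees and values within $\approx_\delta$. In the original game, V, $\underline v(x)$, and $\overline v(y)$ are therefore all $\approx_{20\delta}v^*$. This proves (i) and (ii). If Step (1) replaced the data, the outputs are rational powers of 2, and so are still power products.

Further, $\omega_i\approx_{21\delta}(1-\beta)v_i^*/q_{\max}$, and the latter number lies in [0,1]. The two differ by at most 21δ. Step (5) adds an error of at most 3δ, which proves (iii).

**Number of operations.** In Step (1), square the number 2 repeatedly, at most H times, stopping once it reaches $\max(a_j,1/a_j)$. This decides which case holds. In the first case, the squares give the binary exponent of $a_j$ in O(H) operations, and O(log(N/δ)) more give enough leading digits.

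Conversions between sparse numbers and rational logarithms, here and in Steps (3) and (5), use bisection and power series on short numbers. All other work outside the sign tests consists of polynomial-time computations on short inputs.

If Step (1) replaced the data, a sign test is a computation with short rationals. Otherwise, with $a_0=2$, it is the comparison of
$$\prod_{c_j>0}a_j^{c_j}\quad\text{with}\quad\prod_{c_j<0}a_j^{-c_j},$$
which takes O(nH) multiplications by repeated squaring. The total is polynomial in N, m, and b.

**Lengths.** Let the input be rational, of length ℓ. Each $a_j$ has length O(ℓ). The squares formed in Step (1) have length O(ℓ) as well, because of the stopping rule. If Step (1) replaces the data, everything afterward is short. If it does not, some $a_j$ has length at least $2^H$, so $2^H=O(\ell)$. The products in the sign tests then have length $O(2^H\ell)=O(\ell^2)$. ∎

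## 4. Comparison of the Algorithms

Table 1 shows how the guarantees for simultaneous-move games depend on the discount factor. The bounds of Refs. 7–8 count bit operations, but their dependence on β is already present in the number of times the stage games are queried.

**Table 1.** Dependence on the discount factor.

| Method | Growth of the bound as β → 1 | Output |
|---|---|---|
| Algorithm I of Ref. 2 | 1/(1−β) | values and strategies |
| Algorithm II of Ref. 2 | may cycle | no guarantee |
| Ref. 7 | polynomial in log(1/(1−β)) | values, absolute error |
| Ref. 8 | polynomial in log log(1/(1−β)) | normalized values, absolute error |
| Algorithm C | none | values and strategies, relative error, as power products |

### 4.1. A Slow Case for Algorithm I

Take the Big Match of Gillette (Ref. 18). Row 1 pays 1 in column 1 and 0 in column 2, and the state is unchanged. Row 2 pays 0 forever against column 1 and 1 forever against column 2. Multiply total payoffs by 1−β, so that the value is 1/2.

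If Player II chooses column 1 with probability y, the best reply earns max(y, 1−y). Given an estimate $v\in(1/2,1]$, Algorithm I chooses $y=(1-\beta v)/(2-\beta)$. Its next estimate v′ satisfies
$$v'-\tfrac12=\frac{\beta}{2-\beta}\,\big(v-\tfrac12\big).$$
Halving the error therefore takes on the order of 1/(1−β) iterations. For a given accuracy, Algorithm C solves this game in a number of operations bounded independently of β.

### 4.2. The Need for Symbolic Output

Consider a game with two states, the second absorbing with zero reward. In the first, each player has two alternatives. Unequal choices pay 1 and equal choices pay 0. The play moves to the second state exactly when both choose alternative 2. With $\lambda=1-\beta$, Shapley's equation reads $\lambda v=1/(2+\beta v)$, so

$$v_1^*=\frac1{\sqrt\lambda\,(1+\sqrt\lambda)}.\tag{9}$$

The following bound is of the kind known for square roots (Ref. 19).

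**Proposition 4.1.** Suppose that a deterministic algorithm computes, in at most t operations, an explicit real number within a factor 2 of (9), for every $\lambda\in[\lambda_0,1]$. Then $t=\Omega(\log\log(1/\lambda_0))$.

*Proof.* The computation has at most $3^t$ branches. On each, the output is a rational function f(λ) whose numerator and denominator have degree at most $h=2^t$. Put $\tau=\log\lambda$. A correct output satisfies $\big|\log|f|+\tau/2\big|\le2$.

Fix a nonzero f. Remove from the τ-axis all points within log 8h of log|ζ|, for each nonzero complex zero or pole ζ. The removed length is at most 4h log 8h, and at most 2h+1 intervals remain. On them, $\log|\lambda-\zeta|$ is within 1/(4h) of $\max(\tau,\log|\zeta|)$. So on each interval, log|f| is within 1/2 of an affine function of τ with integer slope.

Adding τ/2 makes the slope at least 1/2 in absolute value. The output is therefore correct on a set of length at most 10 in each interval. Summing over the branches gives
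$$\log(1/\lambda_0)\le3^t\,[\,4h\log8h+10(2h+1)\,]=2^{O(t)}.\qquad∎$$

This order is attained. Let Λ be the largest of 4 and the numbers $a_j^{\pm1}$. Repeated squaring finds the binary exponent of each $a_j$ in O(log log Λ) operations. The logarithm of a power product can then be approximated as a linear combination, and the product recovered by repeated squaring. Writing out the answers in (i) and (ii) as explicit real numbers, to relative error ε, thus multiplies the operation bound by O(log log Λ).

## 5. Discussion and Conclusions

For finite discounted games with nonnegative rewards, the number of operations needed for a prescribed relative accuracy is bounded by a polynomial in the size of the game and the number of digits required. Parts (i) and (ii) of Theorem 3.1 were proved using only the properties of rate games. They therefore also hold for Shapley's terminating games with nonnegative rewards, where the positive stop probability may depend on the state and on both alternatives.

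A single run can also treat all discount factors near one. Put $s=(1-\beta)/\beta$. The rate game with entries (q, s, p) has β times the payoffs of the discounted game. Run Steps (1)–(4) on it with s as a symbol, applying Step (1) only to the other entries. When log s has a nonzero coefficient in a sign test, answer with the opposite of that coefficient's sign. There are finitely many tests, so these answers are correct for all sufficiently small s. The output is one list of expressions $Cs^r$ that gives the strategies in (ii), and approximates $\beta v^*$ to relative error ε, for all β sufficiently close to 1. In particular, it gives the exact order of growth of each $v_i^*$ as β → 1.

The polynomial in Theorem 3.1 inherits a very high degree from the search of Refs. 7–8, and no claim of practical speed is made. The theorem also does not solve turn-based games exactly in strongly polynomial time, since the accuracy needed to identify optimal strategies depends on the data. Whether log(1/ε) can be replaced by log log(1/ε), with no dependence on β, is left open.

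## References

1. Shapley, L. S., *Stochastic Games*, Proceedings of the National Academy of Sciences, Vol. 39, pp. 1095–1100, 1953.
2. Rao, S. S., Chandrasekaran, R., and Nair, K. P. K., *Algorithms for Discounted Stochastic Games*, Journal of Optimization Theory and Applications, Vol. 11, pp. 627–637, 1973.
3. Hoffman, A. J., and Karp, R. M., *On Nonterminating Stochastic Games*, Management Science, Vol. 12, pp. 359–370, 1966.
4. Pollatschek, M. A., and Avi-Itzhak, B., *Algorithms for Stochastic Games with Geometrical Interpretation*, Management Science, Vol. 15, pp. 399–415, 1969.
5. van der Wal, J., *Discounted Markov Games: Generalized Policy Iteration Method*, Journal of Optimization Theory and Applications, Vol. 25, pp. 125–138, 1978.
6. Hansen, T. D., Miltersen, P. B., and Zwick, U., *Strategy Iteration Is Strongly Polynomial for 2-Player Turn-Based Stochastic Games with a Constant Discount Factor*, Journal of the ACM, Vol. 60, Article 1, 2013.
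7. OpenAI, preprint on extremal prices and strongly polynomial linear programming, 2026, Theorems 2 and 8 and Section 9.1. Cited as described in Ref. 8, where it is reference 27.
8. Asadi, A., Chatterjee, K., Ibsen-Jensen, R., and Totzke, P., *Approximating the Values of Concurrent Stochastic Games in Polynomial Time*, arXiv:2612.28612, 2026.
9. Lu, T., Xiao, H., and Fang, Q., *A Polynomial Algorithm for Stochastic Mean-Payoff Games with a Fixed Number of Random Positions*, arXiv:2611.35463, 2026.
10. Suilen, M., and Pérez, G. A., *The Complete Computational Complexity of Discounted Robust Markov Decision Processes*, arXiv:2612.22698, 2026.
11. Frank, A., and Tardos, É., *An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization*, Combinatorica, Vol. 7, pp. 49–65, 1987.
12. Solan, E., *Continuity of the Value of Competitive Markov Decision Processes*, Journal of Theoretical Probability, Vol. 16, pp. 831–845, 2003.
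13. Frederiksen, S. K. S., and Miltersen, P. B., *Monomial Strategies for Concurrent Reachability Games and Other Stochastic Games*, Reachability Problems, Springer, 2013.
14. Oliu-Barton, M., *The Asymptotic Value in Finite Stochastic Games*, Mathematics of Operations Research, Vol. 39, pp. 712–721, 2014.
15. Chaiken, S., *A Combinatorial Proof of the All Minors Matrix Tree Theorem*, SIAM Journal on Algebraic and Discrete Methods, Vol. 3, pp. 319–329, 1982.
16. Lenstra, A. K., Lenstra, H. W., and Lovász, L., *Factoring Polynomials with Rational Coefficients*, Mathematische Annalen, Vol. 261, pp. 515–534, 1982.
17. Grötschel, M., Lovász, L., and Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
18. Gillette, D., *Stochastic Games with Zero Stop Probabilities*, Contributions to the Theory of Games, Vol. III, pp. 179–187, Princeton, 1957.
19. Bshouty, N. H., Mansour, Y., Schieber, B., and Tiwari, P., *A Tight Bound for Approximating the Square Root*, Information Processing Letters, Vol. 63, pp. 211–213, 1997.
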